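\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\hypA}{\ensuremath{(\mathcal A)}}
\newcommand{\hypC}{\ensuremath{(\mathcal C)}}
\newcommand{\propP}{\ensuremath{(\mathcal P)}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}

\title{Inertial gradient dynamics with implicit Hessian damping and Tikhonov regularization: the exact condition for strong convergence to the minimum norm minimizer, and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

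\begin{abstract}
For a convex differentiable function $f$ on a Hilbert space, we study the dynamic
$\ddot x+\frac at\dot x+\nabla f(x+bt\dot x)+\frac c{t^2}x=0$, where $b,c>0$.
On a surface of parameters along which $a>5$, Attouch, Chbani and Riahi proved strong convergence to the minimum norm minimizer $x^*$, with the rates $\mathcal O(t^{-2})$ for the values and $\mathcal O(t^{-1})$ for the gradients.
We characterize all the triples $(a,b,c)$ for which strong convergence to $x^*$ holds for every $f$.
In finite dimension the condition is $a>1$. In general Hilbert spaces it is a scalar trigonometric inequality. This inequality holds whenever $a\ge3$, reduces to $a>1$ when $bc\geq2$, and can fail for $1<a<3$.
When it holds, $t^2\nabla f(x+bt\dot x)\to-cx^*$, the values at $x(t)$ converge as $o(t^{-2\theta})$, and the gradients at $x(t)$ as $o(t^{-\theta})$, where $\theta=\min\{1,2/(1+2b)\}$. All these rates are optimal.
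The proofs combine Lyapunov analysis, Fourier analysis in logarithmic time, and convex interpolation.
\end{abstract}

\section{Introduction}

Let $\cH$ be a real Hilbert space, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We approach the problem $\min_{\cH}f$ through the behavior, as $t\to+\infty$, of the trajectories of
\begin{equation}\label{dyn}
\ddot x(t)+\frac at\,\dot x(t)+\nabla f\big(x(t)+bt\,\dot x(t)\big)+\frac c{t^2}\,x(t)=0,\qquad t\ge t_0>0 .
\end{equation}
The parameters $a$, $b$ and $c$ measure the viscous damping, the implicit Hessian damping and the Tikhonov regularization. We call
\[
v(t):=x(t)+bt\,\dot x(t)
\]
the extrapolated point. Except in Section~\ref{sec:nonsmooth}, the standing hypothesis is
\[
\hypA\;\begin{cases}
f:\cH\to\R\text{ is convex and differentiable, and }\nabla f\text{ is Lipschitz on bounded sets};\\
S:=\argmin f\text{ is nonempty, and }x^*\text{ is the projection of the origin onto }S;\\
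a\in\R,\quad b>0,\quad c>0 .
\end{cases}
\]

By time scaling and averaging of the regularized steepest descent, Attouch, Chbani and Riahi \cite{ACR22} obtained \eqref{dyn} with
\begin{equation}\label{surface}
a=\alpha+2\delta,\qquad b=\frac1{\alpha-1},\qquad c=2\delta(\alpha-1),
\end{equation}
that is, on the surface $a=1+1/b+bc$. Their central result \cite[Theorem 6]{ACR22} states that, for $\alpha>3$ and $\delta>1$,
\[
f(x(t))-\min f=\mathcal O(t^{-2}),\qquad \|\nabla f(x(t))\|=\mathcal O(t^{-1}),\qquad x(t)\to x^*\text{ strongly}.
\]
We determine exactly which parameters give strong convergence to $x^*$, on or off this surface, and we find the optimal rates.

\subsection{Presentation of the results}

\subsubsection{Case of the parameters \eqref{surface}}
For all $\alpha>1$ and $\delta>0$, Corollary~\ref{cor} gives strong convergence to $x^*$, together with the following estimates.
\begin{itemize}
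\item If $\alpha\ge3$, then $f(x(t))-\min f=o(t^{-2})$ and $\|\nabla f(x(t))\|=o(t^{-1})$.
\item If $1<\alpha<3$, then $f(x(t))-\min f=o\big(t^{-4(\alpha-1)/(\alpha+1)}\big)$. The argument of \cite{ACR22} gives the smaller exponent $\alpha-1$ in this range.
\item In both cases $t^2\nabla f(v(t))\to-cx^*$. Thus the gradient that drives the system is $\mathcal O(t^{-2})$, and has exactly this order when $x^*\neq0$.
\end{itemize}

\subsubsection{Case of three free parameters}
We use throughout the notation
\begin{gather*}
A=a-1,\qquad B=1-Ab,\qquad D=A-bc,\qquad \theta=\min\Big\{1,\frac2{1+2b}\Big\},\\
U(\omega)=B\omega^2-c,\qquad W(\omega)=b\omega^4+D\omega^2,\qquad \ell(h)=\tfrac12(1-e^{-2h}),\\
k(\omega,h)=W(\omega)\Big(\ell(h)-\frac{\sin\omega h}{\omega}\Big)-U(\omega)\,(1-\cos\omega h).
\end{gather*}
The following condition involves only the three numbers $a,b,c$:
\[
\hypC\;\begin{cases}
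a>1,\text{ and there are finitely many numbers }\lambda_j>0,\ h_j>0\text{ such that}\\[1mm]
\sum_j\lambda_j\,k(\omega,h_j)\ge\omega^2+\omega^4\quad\text{for all }\omega>0 .
\end{cases}
\]
\begin{itemize}
\item \emph{Exact condition.} All trajectories converge strongly to $x^*$, for all $\cH$ and $f$, if and only if \hypC\ holds. In a given space of finite positive dimension, they do so if and only if $a>1$ (Theorems~\ref{thm:main} and~\ref{thm:nec}).
\item \emph{Explicit ranges.} For $a>1$, Theorem~\ref{thm:explicit} shows that
\begin{align}
\hypC\text{ holds if }\quad&(1+2b)(a-1)\ge\big(\sqrt2-\sqrt{bc}\,\big)_+^2,\label{good}\\
\hypC\text{ fails if }\quad&(1+2b)(a-1)\le2-5(1+b)\sqrt{bc}.\label{bad}
\end{align}
\item \emph{Optimal rates.} Under \hypC\ we have $t^2\nabla f(v(t))\to-cx^*$ and
\[
f(x(t))-\min f=o(t^{-2\theta}),\qquad\|\nabla f(x(t))\|=o(t^{-\theta}).
\]
Neither of these two bounds can be improved by any factor tending to zero (Theorem~\ref{thm:opt}).
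\end{itemize}

\subsubsection{Comments}
When $b\le\frac12$ and $bc\ge2$, the three conclusions of \cite[Theorem 6]{ACR22} hold, with $o$ in place of $\mathcal O$, exactly when $a>1$. For weaker regularization the size of $c$ matters, but only in infinite dimension. For example, with $a=2$ and $b=\frac14$, strong convergence always holds if $c\ge0.15$ and can fail if $c\le0.025$.

Off the surface \eqref{surface}, $v$ is no longer a rescaled trajectory of the steepest descent, because its equation contains $x$. The contraction property of the first-order flow is then lost. We replace it by the convexity inequalities between $v(t)$ and $v(e^ht)$. Condition \hypC\ says that a positive combination of these inequalities controls the velocity and the acceleration. If there is no such combination, duality provides a measure, which turns out to be the spectrum of a nonconvergent trajectory.

\subsection{Historical perspective}

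For the first-order flow $\dot z+\nabla f(z)+\varepsilon(t)z=0$, with $\varepsilon$ decreasing to zero and not integrable, strong convergence to $x^*$ is due to Cominetti, Peypouquet and Sorin \cite{CPS}. Bo\c t and Nguyen \cite{BN} proved that the residual is $\mathcal O(1/t)$ when $\varepsilon(t)=\delta/t$ with $\delta>1$, even for monotone operators. The scaling and averaging method of Attouch, Bo\c t and Nguyen \cite{ABN} carries these two facts over to the surface \eqref{surface}. On that surface, our contribution therefore lies in the sharp rates.

The equation of Su, Boyd and Cand\`es \cite{SBC} was combined with Tikhonov regularization in \cite{ACR18}. For the coefficient $c/t^2$, convergence of the whole trajectory was left open in \cite{ABCR,AL}. Implicit Hessian damping with a bounded extrapolation coefficient was added in \cite{AleL,Las}. For such a coefficient, in finite dimension and with damping above $3$, Li and Xiao \cite{LX} obtained convergence to $x^*$ with the rate $o(t^{-2})$. In Hilbert spaces, the closest result is the following one, which concerns the limiting case $b=0$. Discrete versions are given in \cite{LHX,She}.

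\begin{theorem}[Li, He and Xiao \cite{LHX}]
Let $f$ be as in \hypA, and let $b=0$, $a>3$, $c>0$. Every trajectory of \eqref{dyn} converges strongly to $x^*$, with $f(x(t))-\min f=o(t^{-2})$ and $\|\dot x(t)\|=o(t^{-1})$.
\end{theorem}

For fixed $c$, both \eqref{good} and \eqref{bad} tend to the threshold $a=3$ as $b\to0$. Every $b>0$ allows values of $a$ below $3$.

Condition \hypC\ is in the spirit of the multipliers of O'Shea \cite{OS} and Zames and Falb \cite{ZF} in control theory. For time-invariant discrete systems, Kharitenko and Scherer \cite{KS} proved that the multiplier test is exact when the dimension is unrestricted, by constructing a destabilizing nonlinearity. We borrow this general strategy. Our system differs in having an unbounded time-dependent gain and a moving equilibrium. The interpolation tool we use comes from \cite{ALM,THG}.

\section{The dynamic in logarithmic time}\label{sec:log}

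If $x$ is a trajectory of \eqref{dyn} for $f$, and $r,T>0$, then
\begin{equation}\label{scaling}
t\mapsto r\,x(t/T)\quad\text{is a trajectory for}\quad r^2T^{-2}f(\cdot/r).
\end{equation}
In the proofs we may therefore assume $t_0=1$. We also assume $\min f=0$. We put $s=\ln t$, keep the letters $x$ and $v$, and write a prime for $d/ds$. Equation \eqref{dyn} becomes
\begin{equation}\label{log}
x''+Ax'+cx+g=0,\qquad g=\beta(s)\nabla f(v),\qquad v=x+bx',\qquad s\ge0,
\end{equation}
with $\beta(s)=e^{2s}$. We shall also use the \emph{frozen} system, in which $\beta$ is replaced by $\beta_T(s)=e^{2\min\{s,T\}}$. In this section $a>1$. Our aim is to establish, for $\beta(s)=e^{2s}$, the property
\[
\propP\qquad x(s)\to x^*,\quad x'(s)\to0,\quad \Psi(s):=e^{2s}f(v(s))\to0,\quad\int_s^{s+1}\|x''\|^2\to0\qquad(s\to+\infty).
\]

\subsection{Classical facts about the viscosity curve}

Let $\xi_s$ be the minimizer of $e^{2s}f+\frac c2\|\cdot\|^2$.

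\begin{lemma}[see \cite{Att}]\label{lem:visc}
We have $e^{2s}\nabla f(\xi_s)+c\xi_s=0$ and $e^{2s}f(\xi_s)+\frac c2\|\xi_s\|^2\le\frac c2\|x^*\|^2$. Moreover $\xi_s\to x^*$ strongly as $s\to+\infty$.
\end{lemma}

\subsection{Preparatory results: Lyapunov analysis}

Let $x$ solve \eqref{log}, frozen or not. Given a center $p\in\cH$, set
\[
y=x-p,\qquad w=v-p,\qquad\Phi=\beta\big(f(v)-f(p)\big)+c\langle p,w\rangle,\qquad N=\|y\|^2+\|y'\|^2+\|y''\|^2 .
\]

\begin{lemma}\label{lem:lyap}
There are $\kappa>0$ and a quadratic form $Q=Q(y,y')$, depending only on $a,b,c$, such that
\[
\kappa(\|y\|^2+\|y'\|^2)\le Q\le\kappa^{-1}(\|y\|^2+\|y'\|^2),
\]
and such that the energy $E=\Phi+Q$ satisfies almost everywhere
\begin{equation}\label{lyap}
E'+bc\,\Phi+\kappa N\le\beta'\big(f(v)-f(p)\big).
\end{equation}
\end{lemma}

\begin{proof}
The chain rule gives $\Phi'=\beta'(f(v)-f(p))+\langle g+cp,w'\rangle$, and convexity gives $\Phi\le\langle g+cp,w\rangle$. With $z=y''+cy$, we have
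\[
g+cp=-(z+Ay'),\qquad w'+bc\,w=bz+(1+b^2c)y'.
\]
Hence
\[
\Phi'+bc\,\Phi\le\beta'\big(f(v)-f(p)\big)-b\|z\|^2-A(1+b^2c)\|y'\|^2-(1+b^2c+Ab)\langle z,y'\rangle .
\]
Take $Q=\frac12(1+b^2c+Ab)(\|y'\|^2+c\|y\|^2)+\varepsilon\langle y,y'\rangle$. Then
\[
Q'=(1+b^2c+Ab)\langle z,y'\rangle+\varepsilon\big(\|y'\|^2+\langle y,z\rangle-c\|y\|^2\big).
\]
Adding the last two relations gives \eqref{lyap} with $\kappa N$ replaced by
\[
b\|z\|^2-\varepsilon\langle y,z\rangle+\varepsilon c\|y\|^2+\big(A(1+b^2c)-\varepsilon\big)\|y'\|^2 .
\]
Since $A>0$, this form and $Q$ are both positive definite for small $\varepsilon>0$.
\end{proof}

\begin{lemma}\label{lem:apriori}
$(i)$ The Cauchy problem for \eqref{log}, frozen or not, has a unique global solution. With $\gamma=\max\{1,2-bc\}<2$, it satisfies
\[
\beta f(v)+\|x-x^*\|^2+\|x'\|^2\le Ce^{\gamma s}.
\]
The constant $C$ depends only on $a,b,c$ and on upper bounds for $\|x^*\|$, $\|x(0)\|$, $\|x'(0)\|$ and $f(v(0))$.

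$(ii)$ If $\beta=\beta_T$, then $x-\xi_T\in H^2(0,+\infty;\cH)$, $v(s)\to\xi_T$ and $f(v(s))\to f(\xi_T)$.
\end{lemma}

\begin{proof}
$(i)$ Take $p=x^*$. By Young's inequality, the term $\langle x^*,w\rangle$ is absorbed, up to a constant, by $Q$ in $E$ and by $\kappa N$ in \eqref{lyap}. Thus, for some constant $C_1$,
\[
E+C_1\ge\beta f(v)+\tfrac12Q,\qquad E'\le\gamma\beta f(v)+C_1\le\gamma(E+C_1)+C_1 .
\]
Gronwall's lemma gives the bound for the maximal solution supplied by the Cauchy--Lipschitz theorem. As $\nabla f$ is bounded on bounded sets, this solution is global.

$(ii)$ Take $p=\xi_T$ and $s>T$. Then $\beta'=0$, and $\Phi\ge0$ by Lemma~\ref{lem:visc} and convexity. So \eqref{lyap} shows that $N$ is integrable and that $E'\le-\min\{bc,\kappa^2\}E$. Hence $Q\to0$ and $\Phi\to0$, which gives the two limits.
\end{proof}

\subsection{Case of a finite-dimensional space}

As in \cite{LHX}, we center the energy at $x^*$ and use the inequality $\langle x^*,u-x^*\rangle\ge0$ for $u\in S$. The additional point is that, in finite dimension, the right-hand side of \eqref{lyap} is negligible, however weak the dissipation may be.

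\begin{proposition}\label{prop:finite}
If $\dim\cH<+\infty$ and $a>1$, every trajectory satisfies \propP.
\end{proposition}

\begin{proof}
Take $p=x^*$. Lemma~\ref{lem:apriori} gives $f(v(s))\to0$. We claim that
\begin{equation}\label{dist}
\dist(v(s),S)=o\big(1+\|w(s)\|\big).
\end{equation}
It suffices to check this along a subsequence of any sequence $s_n\to+\infty$. If $w_n=w(s_n)$ converges, then the limit of $v(s_n)$ belongs to $S$. Otherwise we may assume that $\|w_n\|\to+\infty$ and $w_n/\|w_n\|\to d$. For $\lambda\ge0$ and large $n$, convexity gives
\[
f\big(x^*+\lambda w_n/\|w_n\|\big)\le\lambda f(v(s_n))/\|w_n\|\to0 .
\]
So $x^*+\lambda d\in S$ for all $\lambda\geq0$, and $\dist(v(s_n),S)\le\big\|w_n-\|w_n\|d\big\|=o(\|w_n\|)$. This proves \eqref{dist}.

Comparing $v$ with its projection onto $S$, we get
\[
\Psi\le\|g\|\dist(v,S),\qquad\langle x^*,w\rangle\ge-\|x^*\|\dist(v,S).
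\]
By \eqref{log}, $\|g\|\le C(1+\sqrt N)$. So \eqref{dist} yields
\begin{equation}\label{small}
\Psi\le o(1)(1+N),\qquad\Phi\ge\Psi-o(1)(1+Q).
\end{equation}
Let $\lambda=\min\{bc,\kappa^2/2\}$. From \eqref{lyap} and \eqref{small},
\[
E'+\lambda E+\tfrac\kappa2N\le2\Psi-(bc-\lambda)\Phi\le o(1)(1+N).
\]
Thus $E'+\lambda E+\frac\kappa4N\le o(1)$ for large $s$, and so $\limsup E\le0$. On the other hand, \eqref{small} gives $E\ge\Psi+\frac12Q-o(1)$. Therefore $E$, $\Psi$ and $Q$ tend to zero. Integrating the last differential inequality over $[s,s+1]$ gives $\int_s^{s+1}N\to0$.
\end{proof}

\subsection{Case of a general Hilbert space}

The kernel $k$ is related to \eqref{log} by the identities
\begin{equation}\label{symbol}
\begin{gathered}
-\overline{(c-\omega^2+iA\omega)}\,(1+ib\omega)=U(\omega)+i\,\frac{W(\omega)}\omega,\\
k(\omega,h)=\operatorname{Re}\Big[\Big(U(\omega)+i\,\frac{W(\omega)}\omega\Big)\big(e^{i\omega h}-1-i\omega\ell(h)\big)\Big].
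\end{gathered}
\end{equation}
The trajectory is not yet known to be bounded, so we apply the Fourier transform to the frozen system.

\begin{proposition}\label{prop:hilbert}
Under \hypC, every trajectory satisfies \propP, and
\begin{equation}\label{L2}
\int_0^{+\infty}\big(\|x'\|^2+\|x''\|^2+\Psi\big)\,ds<+\infty .
\end{equation}
\end{proposition}

\begin{proof}
\emph{a) A Plancherel identity.} Fix $h>0$ and let $T\ge h$. Let $x_T$ solve the frozen system with the same initial data as $x$, so that $x_T=x$ on $[0,T]$. Put $y=x_T-\xi_T$. For $s<0$, define $y(s)=\chi(s)(y(0)+sy'(0))$, where $\chi$ is a fixed smooth function equal to $1$ near $0$ and to $0$ on $]-\infty,-1]$. By Lemma~\ref{lem:apriori}, $y\in H^2(\R;\cH)$. On the whole line, set
\[
w=y+by',\qquad g_T=-(y''+Ay'+cy)-c\xi_T,\qquad\Delta(s)=w(s+h)-w(s)-\ell(h)w'(s).
\]
We have $\int_{-\infty}^Z\Delta=\int_Z^{Z+h}w-\ell(h)w(Z)\to0$ as $Z\to+\infty$. The constant $c\xi_T$ therefore contributes nothing to the limit below. If $\hat y$ denotes the unitary Fourier transform of $y$, Plancherel's theorem and \eqref{symbol} give
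\begin{equation}\label{planch}
\lim_{Z\to+\infty}\int_{-\infty}^Z\langle g_T,\Delta\rangle\,ds=\int_\R k(\omega,h)\,\|\hat y(\omega)\|^2\,d\omega .
\end{equation}

\emph{b) A bound independent of $T$.} For $s<0$, the integrand on the left vanishes outside $[-1-h,0]$. There it depends only on $\xi_T$ and on the restriction of $x$ to $[0,h]$. Since $\|\xi_T\|\le\|x^*\|$, this part of the integral is bounded uniformly in $T$.

For $s\ge0$ we have $g_T=\beta_T\nabla f(\xi_T+w)$. Put $F=f(\xi_T+w)\ge0$ and take $Z\ge T+h$. Convexity and an integration by parts give
\begin{align*}
\int_0^Z\langle g_T,\Delta\rangle\,ds
&\le\int_0^Z\beta_T(s)\big[F(s+h)-F(s)-\ell(h)F'(s)\big]\,ds\\
&=\int_0^h\big[\ell(h)\beta_T'-\beta_T\big]F\,ds+\int_h^Z\big[\beta_T(s-h)-\beta_T(s)+\ell(h)\beta_T'(s)\big]F(s)\,ds\\
&\quad+\ell(h)F(0)-\ell(h)e^{2T}F(Z)+e^{2T}\int_Z^{Z+h}F\,ds .
\end{align*}
The bracket integrated over $[0,h]$ is negative. The bracket integrated over $[h,Z]$ is zero for $s<T$, by the definition of $\ell$, and nonpositive for $s>T$. By Lemmas~\ref{lem:visc} and~\ref{lem:apriori}, the last term tends to $he^{2T}f(\xi_T)\le\frac{ch}2\|x^*\|^2$. Consequently \eqref{planch} is at most a constant $C(h)$ independent of $T$.

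Since $k$ is even in $\omega$, condition \hypC\ gives, for all $T\ge\max_jh_j$,
\[
\int_0^T\big(\|x'\|^2+\|x''\|^2\big)\,ds\le\int_\R(\omega^2+\omega^4)\|\hat y\|^2\,d\omega\le\sum_j\lambda_jC(h_j).
\]
Hence $x'$, $x''$ and $v'$ belong to $L^2(0,+\infty;\cH)$. In particular $x'(s)\to0$.

\emph{c) Convergence.} By \eqref{log}, $g+cv=-(x''+Dx')\in L^2$. The operator $e^{2s}\nabla f+cI$ is $c$-strongly monotone and vanishes at $\xi_s$. Therefore
\[
c\|v(s)-\xi_s\|\le\|g(s)+cv(s)\| .
\]
Since $\xi_s\to x^*$, we get $\int_s^{s+1}\|v-x^*\|\to0$. Together with $v'\in L^2$, this gives $v\to x^*$, and then $x=v-bx'\to x^*$.

Next, $0\le\Psi\le\langle g,v-x^*\rangle$ implies $\int_s^{s+1}\Psi\to0$. So $\Psi(s_n)\to0$ for some sequence $s_n\to+\infty$. In the identity
\[
\Big(\Psi+\frac c2\|v\|^2\Big)'=2\Psi+\langle g+cv,v'\rangle,
\]
the last term is integrable. Integration over $[0,s_n]$ shows that $\Psi\in L^1$. The same identity then shows that $\Psi$ has a limit, which must be zero.
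\end{proof}

\section{Passing from the extrapolated point to the trajectory}

Put $m=1/b$. Solving $x+bx'=v$ gives, for $0\le\sigma\le s$,
\begin{equation}\label{average}
x(s)=e^{-m(s-\sigma)}x(\sigma)+\int_\sigma^sme^{-m(s-r)}v(r)\,dr .
\end{equation}
In \cite{ABN,ACR22}, Jensen's inequality is applied to this average with $\sigma=0$. We let $\sigma$ grow with $s$, and use the smoothness of $f$ to estimate the effect of the first term quadratically.

\begin{theorem}\label{thm:main}
Assume \hypA. Suppose that \hypC\ holds, or that $a>1$ and $\dim\cH<+\infty$. Then every trajectory of \eqref{dyn} has the following properties as $t\to+\infty$.
\begin{itemize}
\item[$(i)$] $x(t)\to x^*$ strongly, $\|\dot x(t)\|=o(t^{-1})$, and $f(v(t))-\min f=o(t^{-2})$.
\item[$(ii)$] $t^2\nabla f(v(t))\to-cx^*$ strongly.
\item[$(iii)$] If \hypC\ holds or $b\neq\frac12$, then
\[
f(x(t))-\min f=o(t^{-2\theta}),\qquad\|\nabla f(x(t))\|=o(t^{-\theta}).
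\]
In the remaining case, $f(x(t))-\min f$ and $\|\nabla f(x(t))\|^2$ are $o(t^{-2}\ln t)$.
\item[$(iv)$] If \hypC\ holds, then $\int_{t_0}^{+\infty}t\,\big(\|\dot x(t)\|^2+f(v(t))-\min f\big)\,dt<+\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:finite} and~\ref{prop:hilbert} give \propP, which contains $(i)$. Item $(iv)$ follows from \eqref{L2}.

$(ii)$ Write \eqref{log} in the form
\begin{equation}\label{first}
v'+b\beta(s)\nabla f(v)=\Lambda,\qquad\Lambda:=Bx'-bc\,x .
\end{equation}
The map $s\mapsto\nabla f(v(s))$ is locally Lipschitz, and monotonicity gives $\langle(\nabla f(v))',v'\rangle\ge0$ almost everywhere. Differentiating $e^{-2s}v'=e^{-2s}\Lambda-b\nabla f(v)$, we obtain
\[
\frac d{ds}\|e^{-2s}v'\|\le e^{-2s}\|\Lambda'-2\Lambda\| .
\]
Fix $\eta\in\,]0,1]$. Integrate from $\sigma$ to $s$ and average over $\sigma\in[s-\eta,s]$. This gives
\[
\|v'(s)\|\le e^{2\eta}\int_{s-\eta}^s\Big(\frac1\eta\|v'\|+\|\Lambda'\|+2\|\Lambda\|\Big).
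\]
By \propP, the integrals of the first two terms tend to zero, and $\Lambda\to-bc\,x^*$. So $\limsup\|v'\|\le2\eta e^{2\eta}bc\|x^*\|$. As $\eta$ is arbitrary, $v'\to0$, and \eqref{first} gives $(ii)$.

$(iii)$ Choose a ball centered at $x^*$ that contains the curves $x$ and $v$. Let $L$ be a Lipschitz constant of $\nabla f$ on the ball of twice the radius. For $u$ in the smaller ball, $u-\nabla f(u)/L$ lies in the larger one, so the descent lemma gives
\begin{equation}\label{descent}
\|\nabla f(u)\|^2\le2Lf(u).
\end{equation}
Let $\tilde x$ be the right-hand side of \eqref{average} with $x(\sigma)$ replaced by $x^*$. It lies in the smaller ball. By the descent lemma, \eqref{descent} and Young's inequality,
\[
f(x(s))\le2f(\tilde x)+L\|x(s)-\tilde x\|^2 .
\]
Choose $\sigma=s/(1+2b)$, so that $m(s-\sigma)=2\sigma$. Jensen's inequality for $\tilde x$ yields
\[
f(x(s))\le2me^{-ms}\int_\sigma^se^{(m-2)r}\Psi(r)\,dr+Le^{-4\sigma}\|x(\sigma)-x^*\|^2 .
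\]
The last term is $o(e^{-4\sigma})$, and $e^{-4\sigma}=t^{-4/(1+2b)}$. Since $\Psi\to0$, the first term is $o(e^{-2s})$ if $m>2$, and $o(e^{-m(s-\sigma)-2\sigma})=o(e^{-4\sigma})$ if $m<2$. If $m=2$, it equals $4e^{-2s}\int_{s/2}^s\Psi$. This is always $o(se^{-2s})$, and it is $o(e^{-2s})$ under \hypC, by \eqref{L2}. The estimates for the gradient follow from \eqref{descent}.
\end{proof}

\section{The exact range of parameters}

\subsection{Preparatory results: the dual form of condition \hypC}

In this subsection $a>1$. For a positive Borel measure $\mu$ on $]0,+\infty[$ with $\int(1+\omega^4)\,d\mu<+\infty$, set
\[
J(h)=\int k(\omega,h)\,d\mu(\omega),\qquad\overline U=\int U\,d\mu,\qquad\overline W=\int W\,d\mu .
\]
We call such a measure \emph{resonant} if $\mu\ne0$ and $J(h)\le0$ for all $h>0$.

\begin{lemma}\label{lem:dual}
Condition \hypC\ fails if and only if there is a resonant measure.
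\end{lemma}

\begin{proof}
Integrating the inequality in \hypC\ against a resonant measure gives a contradiction. Conversely, assume that \hypC\ fails. For $h>0$, the function $K_h(\omega)=k(\omega,h)/(\omega^2+\omega^4)$ extends continuously to the compact interval $[0,+\infty]$, with $K_h(+\infty)=b\ell(h)>0$. The convex cone generated by the $K_h$ does not meet the open convex cone of strictly positive continuous functions. The Hahn--Banach and Riesz theorems give a probability measure $\pi$ on $[0,+\infty]$ such that $\int K_h\,d\pi\le0$ for all $h>0$.

Since $K_h(+\infty)>0$, the measure $\nu=(1+\omega^2)^{-1}\pi$ on $[0,+\infty[$ is nonzero and satisfies $\int\omega^{-2}k(\omega,h)\,d\nu\le0$. Here and below, the integrands are extended by continuity at $\omega=0$. We have
\[
\frac{k(\omega,h)}{\omega^2}=c\,\frac{1-\cos\omega h}{\omega^2}-D\,\frac{\sin\omega h}\omega+\mathcal O(1+\omega^2),
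\]
uniformly in $h>0$. Put $I(h)=\int\omega^{-2}(1-\cos\omega h)\,d\nu$. From $\sin^2\le2(1-\cos)$ and the Cauchy--Schwarz inequality, we get $cI(h)\le|D|\sqrt{2I(h)}+C$. Thus $I$ is bounded, which forces $\nu(\{0\})=0$. Averaging $I$ over $[0,H]$, letting $H\to+\infty$ and using Fatou's lemma, we find $\int\omega^{-2}d\nu<+\infty$. So $\mu=\omega^{-2}\nu$ is resonant.
\end{proof}

We shall use the following identity, valid for $\rho>0$:
\begin{equation}\label{square}
W-\rho U=\big(\sqrt b\,\omega^2-\sqrt{\rho c}\,\big)^2+\Big[(1+\rho b)A-\big(\sqrt\rho-\sqrt{bc}\,\big)^2\Big]\omega^2 .
\end{equation}
Taking $\rho=bc$ shows that $W>bc\,U$ on $]0,+\infty[$.

\begin{lemma}\label{lem:res}
Let $\mu$ be a resonant measure. Then:
\begin{itemize}
\item[$(i)$] $0<\overline W\le2\overline U$, $B>0$, $bc<2$, and $(1+2b)A<(\sqrt2-\sqrt{bc})^2$;
\item[$(ii)$] $J(h)\le0$ for all $h\in\R$;
\item[$(iii)$] the restriction of $\mu$ to $]0,\Omega]$ is resonant for all large $\Omega$.
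\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The mean of $J$ over $[0,H]$ tends to $\frac12\overline W-\overline U$ as $H\to+\infty$. So $\overline W\le2\overline U$. For $\rho>0$, direct integration gives
\[
0\ge\rho^2\int_0^{+\infty}e^{-\rho h}J(h)\,dh=\int\frac{\omega^2(W-\rho U)}{\rho^2+\omega^2}\,d\mu-\frac{2\overline W}{\rho+2}.
\]
With $\rho=bc$ we get $\overline W>0$. Hence $\overline U>0$, and so $B>0$. From $bc\,\overline U<\overline W\le2\overline U$ we get $bc<2$.

Suppose that $(1+2b)A\ge(\sqrt2-\sqrt{bc})^2$. Since $\int(W-2U)\,d\mu\le0$, identity \eqref{square} with $\rho=2$ forces $\mu$ to be concentrated at $\omega_0=(2c/b)^{1/4}$. Then $J(2\pi/\omega_0)=\overline W\ell(2\pi/\omega_0)>0$, a contradiction.

$(ii)$ Put $\Gamma(h)=J(h)-J(-h)$. For $h\ge0$, item $(i)$ and the inequality $W>bc\,U$ give
\begin{align*}
\Gamma'(h)&=2\overline W(\cosh2h-1)+2\int W(1-\cos\omega h)\,d\mu\\
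&\ge bc\Big[\overline W(\cosh2h-1)+2\int U(1-\cos\omega h)\,d\mu\Big]
=-bc\big[J(h)+J(-h)\big]\ge bc\,\Gamma(h).
\end{align*}
The last step uses $J(h)\le0$. As $\Gamma(0)=0$, we conclude that $\Gamma\ge0$, that is, $J(-h)\le J(h)\le0$.

$(iii)$ Let $C_0=30(1+1/b)$. Consider $\omega\ge\max\{8,4/b\}$ so large that $W(\omega)\ge b\omega^4/2$, and note that $U(\omega)\le\omega^2$. We claim that $k(\omega,h)\ge0$ whenever $h\ge C_0/\omega^2$. If $\omega h\le4$, we use $\ell(h)\ge h-h^2$ and the bound $z-\sin z\ge z^3/30$ on $[0,4]$ to get
\[
\ell(h)-\frac{\sin\omega h}\omega\ge h^2\Big(\frac{\omega^2h}{30}-1\Big)\ge\frac{h^2}b,
\qquad k(\omega,h)\ge\frac{\omega^4h^2}2-\omega^2\,\frac{\omega^2h^2}2=0 .
\]
If $\omega h\ge4$, then $\ell(h)\ge\ell(4/\omega)\ge2/\omega$, and $k(\omega,h)\ge b\omega^3/2-2\omega^2\ge0$. This proves the claim.

Let $J_\Omega$ correspond to the restricted measure. For large $\Omega$, the claim gives $J_\Omega(h)\le J(h)\le0$ when $h\ge C_0/\Omega^2$. For $0<h\le C_0/\Omega^2$ and $\omega\le\Omega$, Taylor's formula gives
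\[
\Big|\frac{k(\omega,h)}{h^2}+W+\frac{\omega^2U}2\Big|\le C(1+\omega^4)\,\frac{1+\omega^2}{\Omega^2}.
\]
The integral of the right-hand side over $]0,\Omega]$ tends to zero, by dominated convergence. So $J_\Omega(h)/h^2$ tends, uniformly for these $h$, to
\[
-\overline W-\frac12\int\omega^2U\,d\mu=-\overline W-\frac1{2B}\Big(\int U^2d\mu+c\,\overline U\Big)<0 .
\]
Thus $J_\Omega\le0$ on $]0,+\infty[$ for large $\Omega$.
\end{proof}

\subsection{Necessity of condition \hypC}

\begin{theorem}\label{thm:nec}
Let $b,c>0$, and suppose that \hypC\ fails.
\begin{itemize}
\item[$(i)$] If $a\le1$, then \eqref{dyn} with $f=0$ has a nonconvergent trajectory in every space $\cH\ne\{0\}$.
\item[$(ii)$] If $a>1$, there are a separable Hilbert space, a convex function $f$ with globally Lipschitz gradient and $S\ne\emptyset$, and a bounded trajectory of \eqref{dyn} that has no strong limit. Moreover, $\liminf_{t\to+\infty}t^2(f(v(t))-\min f)>0$.
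\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ Any root $\lambda$ of $\lambda^2+A\lambda+c$ is nonzero and has nonnegative real part. So the scalar solution $\operatorname{Re}e^{\lambda s}$ of \eqref{log} has no limit.

$(ii)$ We prescribe the trajectory and then interpolate. The trajectory has an oscillating component, and a scalar component which supplies the margin needed for a Lipschitz gradient.

\emph{a) The oscillating component.} By Lemmas~\ref{lem:dual} and~\ref{lem:res}, there is a resonant measure $\mu$ with bounded support. Regard $\cH_0=L^2(\mu;\mathbb C)$ as a real Hilbert space. Define the curves
\[
X(s)=(\omega\mapsto e^{i\omega s}),\qquad V=X+bX',\qquad G=-(X''+AX'+cX).
\]
They are smooth and bounded, and so are their derivatives. To the point $V(s)$ we attach the slope $e^{-2s}G(s)$ and the value $\frac12\overline We^{-2s}$. By \eqref{symbol},
\[
\langle G(s),V(s)\rangle=\overline U,\qquad\langle G(s),V(s+h)-V(s)\rangle=J(h)-\overline W\ell(h).
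\]
So Lemma~\ref{lem:res}$(ii)$ gives, for all $s,\sigma\in\R$,
\begin{equation}\label{gap0}
\tfrac12\overline We^{-2\sigma}-\tfrac12\overline We^{-2s}-\big\langle e^{-2s}G(s),V(\sigma)-V(s)\big\rangle=-e^{-2s}J(\sigma-s)\ge0 .
\end{equation}
We add an index $+\infty$, whose point, slope and value are all zero. The left-hand side of \eqref{gap0} equals $e^{-2s}(\overline U-\frac12\overline W)$ if $\sigma=+\infty$, and $\frac12\overline We^{-2\sigma}$ if $s=+\infty$. Both are nonnegative by Lemma~\ref{lem:res}$(i)$.

\emph{b) The scalar component.} Let $x_1(s)=1-e^{-2s}/(1-2b)$ if $b\ne\frac12$, and $x_1(s)=1-2se^{-2s}$ if $b=\frac12$. In both cases $v_1:=x_1+bx_1'=1-e^{-2s}$. The function $p_1=-e^{-2s}(x_1''+Ax_1'+cx_1)$ tends to zero and satisfies $p_1'=2ce^{-2s}+\mathcal O(se^{-4s})$. Choose $s_1$ such that $c/2\le p_1'/v_1'\le2c$ on $[s_1,+\infty[$. The conditions
\[
\varphi'(v_1(s))=p_1(s),\qquad\varphi(1)=\varphi'(1)=0
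\]
then define a nonnegative, $\frac c2$-strongly convex function $\varphi$ of class $\mathcal C^1$ on $[v_1(s_1),1]$.

\emph{c) Interpolation.} In $\cH=\cH_0\times\R$, set, for $s\ge s_1$,
\[
\mathbf v_s=(V(s),v_1(s)),\qquad\mathbf p_s=(e^{-2s}G(s),p_1(s)),\qquad f_s=\tfrac12\overline We^{-2s}+\varphi(v_1(s)),
\]
and let $\mathbf v_\infty=(0,1)$, $\mathbf p_\infty=0$, $f_\infty=0$. By a) and b), for all $s,\sigma\in[s_1,+\infty]$,
\[
f_\sigma-f_s-\langle\mathbf p_s,\mathbf v_\sigma-\mathbf v_s\rangle\ge\frac c4\,|e^{-2s}-e^{-2\sigma}|^2 .
\]
Also $\|d\mathbf p_s/ds\|\le Ce^{-2s}$, so that $\|\mathbf p_s-\mathbf p_\sigma\|\le C|e^{-2s}-e^{-2\sigma}|$. Lemma~\ref{lem:interp} of the Appendix, with $L=2C^2/c$, gives a convex function $f$ with $L$-Lipschitz gradient such that $f(\mathbf v_s)=f_s$ and $\nabla f(\mathbf v_s)=\mathbf p_s$ for all $s\in[s_1,+\infty]$.

In particular, $\mathbf v_\infty$ is a minimizer and $\min f=0$. By construction, $x=(X,x_1)$ solves \eqref{log} on $[s_1,+\infty[$, and $e^{2s}f(\mathbf v_s)\ge\frac12\overline W>0$. The norm $\|X(s+h)-X(s)\|$ does not depend on $s$ and is positive for small $h>0$. So $x$ has no strong limit. By \eqref{scaling}, the initial time can be moved to any $t_0>0$.
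\end{proof}

\subsection{Explicit cases}

\begin{theorem}\label{thm:explicit}
Let $a>1$ and $b,c>0$. Then \eqref{good} implies \hypC, and \eqref{bad} implies that \hypC\ fails. In particular, \hypC\ holds if $a\ge3$ or if $bc\ge2$.
\end{theorem}

\begin{proof}
Under \eqref{good}, Lemma~\ref{lem:res}$(i)$ excludes resonant measures, and Lemma~\ref{lem:dual} gives \hypC.

Assume \eqref{bad}. Then $bc<2$, $B>1/(1+2b)$, and $2B-D\ge5(1+b)\sqrt{bc}$. Let $\mu$ be the law of the absolute value of a centered Gaussian variable with variance $q=\sqrt{c/b}/(1+b)$. Differentiating $\int\cos\omega h\,d\mu=e^{-qh^2/2}$, we find $\overline U=Bq-c$, $\overline W=Dq+3bq^2$, and
\[
J(h)=\psi(h)-\big(\overline U-\overline W\ell(h)\big),\qquad
\psi(h):=e^{-qh^2/2}\big[\overline U-\overline Wh+q^2h^2(bqh-B)\big].
\]
The choice of $q$ gives
\[
2\overline U-\overline W=(2B-D)q-2c-3bq^2\ge3c-3bq^2=3(2+b)b^2q^2\ge\frac{3b^2q^2}{2B}.
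\]
Since $\overline W>bc\,\overline U$ and $bc<2$, it follows that $\overline U>0$ and $\overline W>0$. As $\ell(h)\le\min\{h,\frac12\}$, we obtain
\begin{equation}\label{gauss}
\overline U-\overline W\ell(h)\ge\max\Big\{\overline U-\overline Wh,\ \frac{3b^2q^2}{4B}\Big\}\qquad(h>0).
\end{equation}
If $bqh\le B$, then $\psi(h)\le(\overline U-\overline Wh)_+$, and \eqref{gauss} gives $J(h)\le0$.

Now let $bqh>B$. From $\overline U>0$ and $B<1$ we get $q>c$. So $D+bq>0$, and $\overline Wh>2bq^2h>2Bq>\overline U$. Using $z-B\le z^2/(4B)$, we obtain
\[
\psi(h)\le\frac{b^2q^2}{4B}(qh^2)^2e^{-qh^2/2}\le\frac{4b^2q^2}{e^2B}<\frac{3b^2q^2}{4B}.
\]
Again $J(h)\le0$. So $\mu$ is resonant, and \hypC\ fails.
\end{proof}

\begin{corollary}\label{cor}
Assume \hypA, and take the parameters \eqref{surface} with any $\alpha>1$ and $\delta>0$. Then \hypC\ holds, and Theorem~\ref{thm:main} applies with
\[
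\theta=\min\Big\{1,\frac{2(\alpha-1)}{\alpha+1}\Big\}.
\]
Moreover, for every $\delta>0$, each solution of $\dot z(\tau)+\nabla f(z(\tau))+\frac\delta\tau z(\tau)=0$ satisfies $f(z(\tau))-\min f=o(1/\tau)$ and $\tau\nabla f(z(\tau))\to-\delta x^*$.
\end{corollary}

\begin{proof}
Here $Ab=1+b^2c$, so $(1+2b)A>2$ and \eqref{good} holds. Also $\Lambda=-bc\,v$ in \eqref{first}. Hence $v(t)=z(bt^2/2)$ is the extrapolated point of a trajectory of \eqref{dyn}, namely any solution of $x+bt\dot x=v$. The last assertion follows from items $(i)$ and $(ii)$ of Theorem~\ref{thm:main}.
\end{proof}

\section{Nonsmooth case}\label{sec:nonsmooth}

Let $f:\cH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $S\ne\emptyset$. Following \cite{ACR22}, we interpret the dynamic as a first-order system. In logarithmic time it reads
\begin{equation}\label{incl}
bx'=v-x,\qquad v'+b\beta(s)\,\partial f(v)\ni\frac Bb(v-x)-bc\,x .
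\end{equation}
After the change of time $d\tau=b\beta(s)\,ds$, this is a Lipschitz perturbation of a subgradient flow in $\cH\times\cH$. If $v(0)\in\dom f$, it has a unique global solution in $H^1_{\rm loc}$, whether $\beta$ is frozen or not \cite[Proposition 3.12 and Theorem 3.6]{Bre}. The function $g=-(x''+Ax'+cx)$ belongs to $\beta\,\partial f(v)$ almost everywhere. Moreover $f(v)$ is locally absolutely continuous, with $\beta\,(f(v))'=\langle g,v'\rangle$ \cite[Lemma 3.3]{Bre}.

\begin{theorem}
Suppose that \hypC\ holds, or that $a>1$ and $\dim\cH<+\infty$. Let $(x,v)$ be a solution of \eqref{incl} with $\beta(s)=e^{2s}$, written in the time $t$, such that $v(t_0)\in\dom f$. Then conclusions $(i)$ and $(iv)$ of Theorem~\ref{thm:main} hold. If in addition $x(t_0)\in\dom f$, then
\[
f(x(t))-\min f=\begin{cases}
o(t^{-2})&\text{if }b<\frac12,\\
\mathcal O(t^{-1/b})&\text{if }b>\frac12,\text{ or if }b=\frac12\text{ and \hypC\ holds.}
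\end{cases}
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:visc} remains true, with $-c\xi_s\in e^{2s}\partial f(\xi_s)$. Apart from this lemma and the existence of solutions, Section~\ref{sec:log} uses only the subgradient inequality, monotonicity, lower semicontinuity and the chain rule just recalled. So Propositions~\ref{prop:finite} and~\ref{prop:hilbert} hold with the same proofs, which gives $(i)$ and $(iv)$. Jensen's inequality in \eqref{average}, with $\sigma=0$, gives
\[
f(x(s))\le e^{-ms}\Big(f(x(0))+m\int_0^se^{(m-2)r}\Psi(r)\,dr\Big).
\]
The rates follow from $\Psi\to0$ if $m\ne2$, and from $\Psi\in L^1$ if $m=2$.
\end{proof}

By Theorem~\ref{thm:nec}, the conditions for strong convergence are also necessary in this larger class.

\section{Illustrations: optimality of the rates}

Let $a>1$, $b,c>0$, and $P(\lambda)=\lambda^2+A\lambda+c$. The two examples below establish the following fact.

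\medskip
\noindent$(\ast)$ \emph{There are $L,R,\kappa>0$ with the following property. For arbitrarily large $\tau$, one can find a convex function $\phi$ on $\R$ or $\R^3$, with $L$-Lipschitz gradient and a minimizer of norm at most $R$, and a trajectory $x$ of \eqref{dyn} for $\phi$, such that}
\[
\|x(1)\|+\|\dot x(1)\|\le R,\qquad\|\nabla\phi(x(\tau))\|\ge\kappa\tau^{-\theta}.
\]

\begin{example}[$b\le\frac12$]
The dynamic sees the function only along $v$, so we may modify the function near $x$. Let $M=\operatorname{diag}(1,2)$, $d=(1,1)$, and $\phi_0(u)=\frac12\langle Mu,u\rangle-\langle d,u\rangle$ on $\R^2$. Define vectors $e_j$ by
\[
P(2)e_1=d,\qquad P(2j+2)e_{j+1}=-(1+2jb)Me_j .
\]
The series $X(t)=\sum_{j\ge1}t^{2j}e_j$ converges for all $t$ and solves \eqref{dyn} for $\phi_0$. Its extrapolated point is $V(t)=\sum_{j\ge1}(1+2jb)t^{2j}e_j$. In the basis $(e_1,e_2)$, divide the second coordinate by the square of the first. As $t\to0$, this ratio tends to $1$ along $X$, and to $(1+4b)/(1+2b)^2<1$ along $V$. Hence $X(t_1)\notin V([0,t_1])$ for some $t_1\in\,]0,1]$.

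Choose $\chi\in\mathcal C_c^\infty(\R^2\times\R)$ that vanishes near $V([0,t_1])\times\{0\}$ and satisfies $\|\nabla^2\chi\|\le\frac12$ and $\kappa_0:=\partial_z\chi(X(t_1),0)>0$. The function $\phi_1(u,z)=\phi_0(u)+\frac12z^2+\chi(u,z)$ is strongly convex, and its gradient is $3$-Lipschitz. For $T\ge1/t_1$, put
\[
\phi(u,z)=T^{-2}\phi_1(u,Tz).
\]
Its gradient is also $3$-Lipschitz, and its minimizer is bounded uniformly in $T$. On $[1,Tt_1]$, the curve $x(t)=(X(t/T),0)$ is a trajectory for $\phi$, with initial data bounded uniformly in $T$. At $\tau=Tt_1$ we have $\partial_z\phi(x(\tau))=\kappa_0/T=\kappa_0t_1/\tau$. This is $(\ast)$ with $\theta=1$.
\end{example}

\begin{example}[$b>\frac12$]
Here we use the slow decay of the first term of \eqref{average}. For $0<\eta\le\frac12$, define $\psi_\eta$ on $\R$ by $\psi_\eta(1)=0$ and $\psi_\eta'(u)=\max\{-1,(u-1)/\eta\}$. Let $t_1>0$ satisfy $(1+2b)t_1^2/P(2)=\frac12$. On $]0,t_1]$, the function $X(t)=t^2/P(2)$ is a trajectory for every $\psi_\eta$. Extend it as a trajectory to $t\geq t_1$, and call $V$ its extrapolated point.

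The data at $t_1$ are bounded uniformly in $\eta$. So Lemma~\ref{lem:apriori}$(i)$ and \eqref{scaling} give $|\Lambda|\le bC_1t^2$ for $t\ge t_1$, with $C_1$ independent of $\eta$. By \eqref{first}, $V$ is decreasing whenever $V>1+C_1\eta$. Hence $V\le1+C_1\eta$ at all times, and \eqref{average} yields
\[
1-X(t)\ge\tfrac12(t_1/t)^{1/b}-C_1\eta\qquad(t\ge t_1).
\]
For small $\eta$, the time $t_\eta=t_1(2(C_1+1)\eta)^{-b}$ exceeds $t_1$. At that time $X\le1-\eta$, so $\psi_\eta'(X(t_\eta))=-1$.

Now take $\eta=T^{-2}$ with $T$ large, and put $\phi=T^{-2}\psi_\eta$ and $x(t)=X(t/T)$. Then $\phi'$ is $1$-Lipschitz, the minimizer is $1$, and the initial data are bounded. At $\tau=Tt_\eta=C_2T^{1+2b}$ we have $|\phi'(x(\tau))|=T^{-2}=(C_2/\tau)^{2/(1+2b)}$. This is $(\ast)$ with $\theta=2/(1+2b)$.
\end{example}

\begin{theorem}\label{thm:opt}
Let $a>1$ and $b,c>0$, and let $\epsilon(t)>0$ tend to zero as $t\to+\infty$. On a separable Hilbert space, there are a convex function $f$ with globally Lipschitz gradient and $S\neq\emptyset$, and a trajectory of \eqref{dyn}, such that
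\[
\limsup_{t\to+\infty}\frac{t^{2\theta}\,(f(x(t))-\min f)}{\epsilon(t)}=\limsup_{t\to+\infty}\frac{t^{\theta}\,\|\nabla f(x(t))\|}{\epsilon(t)}=+\infty .
\]
\end{theorem}

\begin{proof}
Apply $(\ast)$ at times $\tau_n\to+\infty$ with $\epsilon(\tau_n)\le8^{-n}$. This gives functions $\phi_n$, which we normalize by $\min\phi_n=0$, minimizers $p_n$, and trajectories $x_n$. On the Hilbert sum of the underlying spaces, set
\[
f(u)=\sum_{n\ge1}4^{-n}\phi_n(2^nu_n).
\]
The $n$-th term lies between $0$ and $\frac L2\|u_n-2^{-n}p_n\|^2$. So $f$ is finite and convex, its gradient $(2^{-n}\nabla\phi_n(2^nu_n))_n$ is $L$-Lipschitz, and $(2^{-n}p_n)_n$ is a minimizer. The initial data $(2^{-n}x_n(1))_n$ and $(2^{-n}\dot x_n(1))_n$ are square summable. By \eqref{scaling} and uniqueness, the corresponding trajectory is $x=(2^{-n}x_n)_n$. Therefore
\[
\|\nabla f(x(\tau_n))\|\ge\kappa2^{-n}\tau_n^{-\theta},\qquad f(x(\tau_n))\ge\frac{\kappa^2}{2L}\,4^{-n}\tau_n^{-2\theta},
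\]
where the second bound comes from \eqref{descent}. Dividing by $\epsilon(\tau_n)\le8^{-n}$ gives the result.
\end{proof}

\section{Conclusion, perspective}

The strong convergence to the minimum norm minimizer found in \cite{ACR22} does not depend on the relation between the coefficients that time scaling and averaging impose. It holds exactly for $a>1$ in finite dimension, and exactly under \hypC\ in general Hilbert spaces. Under \hypC, the optimal exponents for the values and the gradients depend only on the extrapolation parameter $b$. Three questions remain open.

a) Condition \hypC\ decides every triple $(a,b,c)$, but we have no closed formula for its boundary in the region between \eqref{good} and \eqref{bad}.

b) In finite dimension, when $b=\frac12$ and \hypC\ fails, we do not know whether the logarithm in Theorem~\ref{thm:main}$(iii)$ can be removed.

c) All our results concern continuous time. Since the extrapolation coefficient $bt$ is unbounded, they do not by themselves give complexity bounds for explicit gradient methods. Proximal discretizations of \eqref{incl} are the natural place to look for a discrete form of \hypC.

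\section{Appendix}

The following interpolation lemma is due to Taylor, Hendrickx and Glineur \cite{THG} for finite families. For arbitrary subsets of a Hilbert space, see Azagra, Le Gruyer and Mudarra \cite{ALM}. We include a short proof.

\begin{lemma}\label{lem:interp}
Let $L>0$, and let $(v_i,p_i,f_i)_{i\in I}$ be a nonempty family in $\cH\times\cH\times\R$ such that
\[
f_j-f_i-\langle p_i,v_j-v_i\rangle\ge\frac1{2L}\|p_i-p_j\|^2\qquad\text{for all }i,j\in I .
\]
Then there is a convex function $f:\cH\to\R$ with $L$-Lipschitz gradient such that $f(v_i)=f_i$ and $\nabla f(v_i)=p_i$ for all $i\in I$.
\end{lemma}

\begin{proof}
Put $u_i=v_i-p_i/L$ and $\phi_i=f_i-\|p_i\|^2/(2L)$. The hypothesis is equivalent to $\phi_j\ge\phi_i+\langle p_i,u_j-u_i\rangle$ for all $i,j$. So $\phi(u)=\sup_i\{\phi_i+\langle p_i,u-u_i\rangle\}$ is proper, convex and lower semicontinuous, with $\phi(u_i)=\phi_i$ and $p_i\in\partial\phi(u_i)$. Its Moreau envelope
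\[
f(v)=\min_{u\in\cH}\Big\{\phi(u)+\frac L2\|v-u\|^2\Big\}
\]
is convex and has an $L$-Lipschitz gradient. Since $L(v_i-u_i)=p_i\in\partial\phi(u_i)$, the minimum for $v=v_i$ is attained at $u_i$. Thus $f(v_i)=f_i$ and $\nabla f(v_i)=p_i$.
\end{proof}

\end{document}
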